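# A SHORT PROOF OF DINWOODIE'S BOUND FOR ANNEALING ON INTEGER CONSTRAINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short self-contained proof is given of Dinwoodie's bound on the running time of the Poissonized, fixed-temperature annealing chain on a finite nonnegative integer constraint set. Under the same conditions on the temperature, the proof yields a smaller bound, with no logarithmic factor and no dependence on the starting point.

**Key words.** Markov chains, annealing, Dirichlet forms, integer optimization

**AMS subject classifications.** 60J20, 65K05, 90C10

## 1. Introduction.

This note deals with the time that simulated annealing at a fixed temperature needs to reach a nearly optimal point of a finite integer constraint set.

Dinwoodie [4, Theorem 3.1] gave an explicit number of steps after which, at a low enough temperature, the objective function is within $\delta$ of its minimum with probability at least $1-2\varepsilon$. The proof joins every pair of states by a path obtained from Gröbner division and counts the paths through each edge. It then bounds the spectral gap by the inequality of Diaconis and Stroock [2] and converts the gap into a total variation estimate. Our main result, Theorem 3.1, contains Dinwoodie's theorem and uses none of these steps. We regard the failure probability as a function of the starting point and bound the square of its oscillation by a small multiple of the oscillation itself. The convergence argument is the single line (2.3).

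The tools are known. A single path between the extreme values of a function was used to bound the spectral gap by Landau and Odlyzko [7]. That device could replace the path counting in [4], but the passage from the gap to transition probabilities would remain, and with it the logarithm. Bounds of order $1/n$ on return probabilities in terms of hitting or commute times appear in [8, Chapter 10] and [9, section 4] and are refined in [5]. Together with the commute time identity and a comparison of off-diagonal with diagonal transition probabilities, they give our Proposition 2.1 up to a constant factor. Closest in method are the on-diagonal heat kernel estimates of Barlow, Coulhon, and Kumagai [1] and Kigami [6, Theorem 10.4], from which we take the idea of playing a resistance inequality against the decay of energy. What we add is to apply this idea directly to the centered indicator of the failure set. No estimate of a spectral gap, hitting time, or return probability is then needed, and the constant is small enough to give the theorem of [4] for all values of its parameters.

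Throughout, $A$ is an $r\times d$ matrix of nonnegative integers, and $S=\{\mathbf x\in Z_+^d: A\mathbf x=\mathbf b\}$ is finite. We take $|S|\ge 2$, since on a single point the algorithm cannot fail. For a probability distribution $\mu>0$ on $S$, the smallest and largest point masses are $\mu_{\min}$ and $\mu_{\max}$. Section 2 treats a general $\mu$, and section 3 specializes to the Gibbs distribution.

## 2. The Markov chain.

Write $X^{\mathbf x}=\xi_1^{x_1}\cdots\xi_d^{x_d}$, and let $I_A$ be the ideal of rational polynomials generated by all $X^{\mathbf x}-X^{\mathbf y}$ with $A\mathbf x=A\mathbf y$. Fix moves $g_1,\dots,g_m\in Z^d$ such that the binomials $X^{g_i^+}-X^{g_i^-}$ generate $I_A$, where $g^+$ and $g^-$ are the positive and negative parts of $g$. The Gröbner basis used in [4] is one such choice. The substitution $X^{\mathbf x}\mapsto Y^{A\mathbf x}$ annihilates $I_A$, so $Ag_i=0$.

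Join two distinct points of $S$ by an edge if they differ by some $\pm g_i$. The following fact is due to Diaconis and Sturmfels [3, Theorem 3.1]. We include a standard argument for completeness.

LEMMA 2.1. *The graph on $S$ is connected.*

*Proof.* Given a component $C$, let $\ell$ be the linear functional on polynomials that sums the coefficients of the monomials $X^{\mathbf x}$ with $\mathbf x\in C$. For $\mathbf w\in Z_+^d$, either both or neither of $\mathbf w+g_i^+$ and $\mathbf w+g_i^-$ lie in $C$. Hence $\ell$ vanishes on the polynomials $X^{\mathbf w}(X^{g_i^+}-X^{g_i^-})$, which span $I_A$. Thus $\ell(X^{\mathbf x})=\ell(X^{\mathbf y})$ for all $\mathbf x,\mathbf y\in S$, and $C=S$. □

The Metropolis kernel $K_\mu$ moves from $\mathbf x$ to each neighbor $\mathbf y$ with probability $\min\{\mu(\mathbf y)/\mu(\mathbf x),1\}/(2m)$ and otherwise stays at $\mathbf x$. As in [4, (2.1)], one step of the algorithm consists of a Poisson(1) number of these transitions, so its transition matrix is

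$$T_\mu=e^{-L},\qquad L=I-K_\mu. \tag{2.1}$$

On an edge, the weight $Q(\mathbf x,\mathbf y)=\mu(\mathbf x)K_\mu(\mathbf x,\mathbf y)=\min\{\mu(\mathbf x),\mu(\mathbf y)\}/(2m)$ is symmetric. Hence $L$ is self-adjoint for the inner product $\langle\cdot,\cdot\rangle$ of $L^2(\mu)$, and every $u:S\to\mathbf R$ satisfies

$$\langle u,Lu\rangle=\sum_{\text{edges }\{\mathbf x,\mathbf y\}}Q(\mathbf x,\mathbf y)\,(u(\mathbf x)-u(\mathbf y))^2. \tag{2.2}$$

PROPOSITION 2.1. *Let $B\subset S$ and $p=\mu(B)$. For all $\mathbf x\in S$ and $n>0$,*

$$|T_\mu^n(\mathbf x,B)-p|\le\frac{m|S|}{n\,\mu_{\min}}\;p(1-p).$$

*Proof.* Put $v=\mathbf 1_B-p$ and $u=e^{-nL}v$, so that $u(\mathbf x)=T_\mu^n(\mathbf x,B)-p$. Let $\omega=\max u-\min u$. Since $\mu$ is stationary, $u$ has mean zero, and so $|u|\le\omega$. It is therefore enough to prove

$$\frac{\mu_{\min}}{2m|S|}\,\omega^2\;\le\;\langle u,Lu\rangle\;\le\;\frac{\langle u,v\rangle}{2n}\;\le\;\frac{p(1-p)}{2n}\,\omega. \tag{2.3}$$

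For the first inequality, use Lemma 2.1 to join a minimum point of $u$ to a maximum point by a simple path. There are fewer than $|S|$ increments of $u$ along it, and they sum to $\omega$. By the Cauchy–Schwarz inequality their squares sum to at least $\omega^2/|S|$. Each has weight at least $\mu_{\min}/(2m)$ in (2.2).

For the second, let $c_j$ be the coordinates of $v$ in an orthonormal eigenbasis of $L$, with eigenvalues $\lambda_j$. Since $2s\le e^s$ for all real $s$,

$$2n\langle u,Lu\rangle=\sum_j 2n\lambda_j e^{-2n\lambda_j}c_j^2\le\sum_j e^{-n\lambda_j}c_j^2=\langle u,v\rangle .$$

For the third, $v$ equals $1-p$ on a set of mass $p$ and equals $-p$ on a set of mass $1-p$. Thus $\langle u,v\rangle\le p(1-p)\max u-p(1-p)\min u$. □

## 3. Application to annealing at fixed temperature.

Let $f:S\to\mathbf R$ be the function to be minimized, and let $h=f_{\max}-f_{\min}$. Define

$$\phi(s)=\frac1{|S|}\sum_{\mathbf x\in S}e^{sf(\mathbf x)},\qquad (\log\phi)^*(a)=\sup_{s\in\mathbf R}\{sa-\log\phi(s)\}.$$

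The Gibbs distribution is $\mu_\beta(\mathbf x)=e^{-\beta f(\mathbf x)}/(|S|\phi(-\beta))$, and $E_\beta$ is expectation under it. Its extreme values satisfy

$$\mu_{\beta,\max}=e^{\beta h}\mu_{\beta,\min},\qquad |S|\,\mu_{\beta,\max}\ge1. \tag{3.1}$$

Under $P^\beta_{\mathbf x}$, let $X_0,X_1,\dots$ be the chain (2.1) with $\mu=\mu_\beta$ and $X_0=\mathbf x$. With the threshold (3.4), the following statement is Theorem 3.1 of [4].

THEOREM 3.1. *Let $\delta,\varepsilon>0$ and $a=f_{\min}+\delta$. Suppose that $\beta>0$ satisfies*

$$E_\beta(f)<a,\qquad -a\beta-\log\phi(-\beta)\le\log\varepsilon+(\log\phi)^*(a). \tag{3.2}$$

*Then for every $\mathbf x\in S$ we have $P^\beta_{\mathbf x}\{f(X_n)>a\}\le2\varepsilon$ whenever*

$$n\ge(1-\varepsilon)\,\frac{m|S|}{\mu_{\beta,\min}}. \tag{3.3}$$

*In particular, the conclusion holds whenever*

$$n\ge-m\,\mu_{\beta,\max}\,e^{\beta h}|S|^3\log\bigl(\varepsilon\sqrt{\mu_\beta(\mathbf x)}\bigr). \tag{3.4}$$

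*Remark.* By (3.1) and (3.3), $n\ge me^{\beta h}|S|^2$ is also sufficient under (3.2).

*Proof.* We may assume $\varepsilon<1/2$, as the conclusion is otherwise trivial. Let $B=\{f>a\}$ and $p=\mu_\beta(B)$. As in [4], we read (3.2) as a Chernoff bound. The inequality $p\le E_\beta e^{t(f-a)}$ is clear for $t\ge0$. It also holds for $t<0$, because the right side is then at least $1+t(E_\beta(f)-a)\ge1$. Substituting $t=s+\beta$, we obtain

$$p\le\inf_{t\in\mathbf R}E_\beta e^{t(f-a)}=\inf_{s\in\mathbf R}\frac{e^{-(s+\beta)a}\phi(s)}{\phi(-\beta)}=\frac{e^{-a\beta-(\log\phi)^*(a)}}{\phi(-\beta)}\le\varepsilon. \tag{3.5}$$

Hence $p(1-p)\le\varepsilon(1-\varepsilon)$, and under (3.3) Proposition 2.1 gives

$$P^\beta_{\mathbf x}\{f(X_n)>a\}\le\varepsilon+\frac{m|S|}{n\,\mu_{\beta,\min}}\,\varepsilon(1-\varepsilon)\le2\varepsilon .$$

Finally, (3.4) implies (3.3). Indeed, by (3.1) and $\log(1/\varepsilon)\ge1-\varepsilon$, the right side of (3.4) is

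$$\frac{m|S|}{\mu_{\beta,\min}}\,\bigl(|S|\mu_{\beta,\max}\bigr)^2\log\frac1{\varepsilon\sqrt{\mu_\beta(\mathbf x)}}\;\ge\;\frac{m|S|}{\mu_{\beta,\min}}\,(1-\varepsilon).\qquad\square$$

The exponent 2 in the remark cannot be lowered, as one sees on the state space of [4, Example 3.1].

EXAMPLE 3.1. *Let $S=\{\mathbf x\in Z_+^2:x_1+x_2=2k-1\}$, with the single move $(1,-1)$. Let $f(\mathbf x)=1$ if $x_1<k$, and $f(\mathbf x)=0$ otherwise. Take $\delta=1/2$, $\varepsilon=1/4$, and $\beta=5$.*

Here $E_\beta(f)=1/(1+e^5)<1/2$ and $E_\beta e^{5(f-1/2)}=1/\cosh(5/2)<1/4$, so (3.2) holds by the equalities in (3.5). The failure probability is therefore at most $1/2$ after $e^5|S|^2$ steps.

Now run the chain in continuous time from $x_1=0$, and let $\tau$ be the first time that $x_1=k$. Before $\tau$ it is a reflecting random walk, under which $x_1(x_1+1)$ has drift 1. Optional stopping at $\min\{\tau,n\}$ gives $k(k+1)P\{\tau\le n\}\le n$. So the failure probability exceeds $1/2$ for all $n\le k^2/2=|S|^2/8$.

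## 4. Conclusions.

Dinwoodie's annealing theorem follows from connectedness of the moves, a Chernoff bound, and the three inequalities (2.3). The algebra enters only through connectedness, so no monomial order or division algorithm is involved. A rate of $1/n$ is enough because the error in Proposition 2.1 is proportional to the stationary mass of the failure set, which the choice of temperature has already made small. Like (3.4), the bound (3.3) ignores where the high and low values of $f$ lie in the graph, and it can be far from the true running time for a particular objective function.
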